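# Adapting Local-Update SGD to the Loss Landscape to Achieve the Optimal Error-Runtime Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-runtime bounds for distributed SGD charge every unit of training loss at the price of the flattest region that the method might meet. This paper replaces that charge by an integral over loss values, in which each value is priced by the smallest gradient found near it. The objective only needs to be smooth, and it may have any number of plateaus and saddle points. The bound is attained by TicketComm, an adaptive strategy that knows neither the landscape, nor the target accuracy, nor the time budget, and that loses no logarithmic factor. Applied to periodic averaging, it recovers the optimally tuned bound of Wang and Joshi in the worst case, and it improves that bound polynomially whenever near-critical loss values are polynomially rare. A second variant improves the best known wall-clock bound in the same way, and we prove a matching lower bound for all randomized algorithms.

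## 1 Introduction

When stochastic gradient descent (SGD) runs on many workers, its speed depends on the time spent computing gradients and on the time spent exchanging them. The right balance changes during training. Where the loss is steep, a rough gradient is enough. On a plateau, many gradients must be pooled before a step is worth taking. A runtime guarantee should reflect how much of each kind of terrain there is.

**Error versus Wall-clock Time in Periodic Averaging.** Wang and Joshi (2019) studied periodic-averaging SGD (PASGD) with $m$ workers, learning rate $\eta$ and communication period $\tau$. Let a local step take time $Y$ and an averaging step take time $D$. Their main theorem states that if $\eta L+\eta^2L^2\tau(\tau-1)\le1$, then the expected minimum squared gradient norm up to time $T$ is at most

$$\frac{2[F(x_1)-F_{\inf}]}{\eta T}\Big(Y+\frac D\tau\Big)+\frac{\eta L\sigma^2}{m}+\eta^2L^2\sigma^2(\tau-1).\tag{1}$$

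From (1) they derived the AdaComm rule, which retunes $\tau$ as the loss falls. They did not prove a wall-clock gain for the adaptive rule.

**Later Worst-Case Bounds.** Fradin et al. (2025) showed that the better of mini-batch SGD and single-worker SGD reaches squared gradient norm $\epsilon$ in time of order

$$\frac{L\Delta}{\epsilon}\,\min\Big\{D+Y+\frac{Y\sigma^2}{m\epsilon},\ \ Y+\frac{Y\sigma^2}{\epsilon}\Big\},\tag{2}$$

where $\Delta$ bounds the initial gap. They also gave local-update methods that match the first term. By a lower bound of Tyurin and Richtárik (2024), (2) is optimal in the worst case up to a factor $\log m$. Woodworth et al. (2021) had found the same dichotomy for convex problems. Both (1) and (2) treat the whole gap $\Delta$ as one long plateau.

**Need for Bounds that Follow the Landscape.** Faster rates are known under a global Polyak-Łojasiewicz (PL) or Kurdyka-Łojasiewicz (KL) inequality (Haddadpour et al., 2019; Fatkhullin et al., 2022). There are also single-worker lower bounds for such classes (Yue et al., 2023; Masiha et al., 2026). These inequalities require the guaranteed slope to grow with the loss, so one early plateau destroys their benefit.

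Adaptive sampling methods choose the batch size from observed gradients (Byrd et al., 2012; Blanchet et al., 2019). Jin et al. (2023) bound their worst-case sample cost up to a logarithm. A recent single-worker method (arXiv:2612.28818) attains the worst-case order for every $\epsilon$ in one run, and order $1/\epsilon$ under the PL condition. We know of no constant-factor guarantee for landscapes in which steep and flat regions alternate arbitrarily.

The difficulty is that progress can be undone. After leaving a plateau, an adaptive method moves to cheaper and noisier steps, and one bad step can return it to the plateau. A union bound over all steps prevents this, but it costs a logarithm.

**Main Contributions.**

1. We replace the factor $L\Delta/\epsilon$, and the price attached to it, by an integral over loss values (Theorem 1). The result recovers (1) and (2) up to universal constants. It is polynomially better for large classes of objectives that satisfy no global KL inequality (Corollary 1).
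2. We design TicketComm, which attains this bound for all targets in one run. It uses a queue of time budgets to slow the return to cheap steps. As a result, each loss value is paid for at most twice in expectation (Proposition 1).
3. We show that the integral is optimal, up to a constant, among all guarantees that depend on how many loss values are near-critical (Theorem 2).

## 2 Problem Framework

**Objective and Stochastic Gradients.** We minimize an $L$-smooth function $F:\mathbb R^d\to\mathbb R$ with infimum $F_{\inf}$. Write $u(x)=F(x)-F_{\inf}$, and let $\Delta>0$ be a known number with $u(x_1)\le\Delta/2$. Each of $m$ workers draws unbiased stochastic gradients $g(x)$ with variance at most $\sigma^2$. Appendix A states the assumptions formally. The letter $C$ denotes universal constants.

**Periodic-Averaging SGD.** All workers start from a common point and take local steps $x\leftarrow x-\eta g(x)$. After every $\tau$ steps, each local model is replaced by the average of the $m$ models.

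**Computation and Communication Times.** As in (1), a stochastic gradient takes time $Y>0$ and a communication takes time $D\ge0$.

**Slope Profile.** The *slope profile* of $F$ is

$$\mu_F(v)=\inf_x\big\{\|\nabla F(x)\|^2+2L\,|u(x)-v|\big\},\qquad v\in[0,\Delta].$$

It is $2L$-Lipschitz, it vanishes at $0$, and $\|\nabla F(x)\|^2\ge\mu_F(u(x))$ whenever $u(x)\le\Delta$. It need not be monotone. The measure of the near-critical loss values is

$$\Lambda_F(\gamma)=\big|\{v\in[0,\Delta]:\mu_F(v)\le\gamma\}\big|.$$

The least slope on a level set is a standard object in KL theory (Bolte et al., 2010), and the study of near-critical values goes back to Yomdin (1983).

**Convergence Criteria.** Our method produces models $x_1,x_2,\dots$, one at the start of each round. A *target curve* is any $2L$-Lipschitz function $\mu:[0,\Delta]\to(0,\infty)$. Let $T_\mu$ be the first wall-clock time at which a model satisfies

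$$u(x_r)\le\Delta\qquad\text{and}\qquad\|\nabla F(x_r)\|^2<\mu(u(x_r)).$$

For the curve $\mu_F\vee\epsilon=\max\{\mu_F,\epsilon\}$, such a model has $\|\nabla F(x_r)\|^2<\epsilon$.

## 3 Analyzing Runtime and Error along the Loss Landscape

### 3.1 Runtime of One Reliable Step

Suppose the squared gradient norm is $\gamma$, and put $n=\sigma^2/\gamma$. We use two prices for lowering the loss by order $\gamma/L$:

$$c_{\rm P}(\gamma)=Y+\frac{Yn}m+D+\min\Big\{\frac{Dn}m,\sqrt{YDn}\Big\},\qquad c_*(\gamma)=Y+\frac{Yn}m+\min\{D,Yn\}.$$

The first is the price for periodic averaging. The second is the price when gradients may be accumulated at one point. Both are nonincreasing in $\gamma$, and for both the product $\gamma c(\gamma)$ is nondecreasing.

Bound (2) is of order $L\Delta c_*(\epsilon)/\epsilon$. Bound (1) needs time at least of order $L\Delta c_{\rm P}(\epsilon)/\epsilon$ to reach $\epsilon$ when $\Delta=2u(x_1)$ (Appendix C). We replace these quantities by

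$$\mathcal T_c(\mu)=L\int_0^\Delta\frac{c(\mu(v))}{\mu(v)}\,dv.\tag{3}$$

### 3.2 The Error-Runtime Curve

Section 4 defines two variants of TicketComm. Take $c=c_{\rm P}$ for the averaging variant and $c=c_*$ for the accumulating variant.

**Theorem 1 (Error-runtime Convergence of TicketComm).** *Under Assumptions 1–3, the following hold.*

*(a) There is an event $\mathcal E$ of probability at least $0.97$ such that, for every target curve $\mu$,*

$$\mathbb E[T_\mu\mathbf 1_{\mathcal E}]\le C\,\mathcal T_c(\mu).$$

*In particular, for each $\epsilon>0$, with probability at least $0.9$ some model has $\|\nabla F(x_r)\|^2<\epsilon$ within time $C\,\mathcal T_c(\mu_F\vee\epsilon)$.*

*(b) For all $T,\epsilon>0$, the models produced by time $T$ satisfy*

$$\mathbb E\Big[\min_r\|\nabla F(x_r)\|^2\Big]\le\epsilon+\frac{C\,L\Delta\,c(\epsilon)}T.$$

The proof is in Appendix B. Part (b) shows that adaptation costs only a constant in the worst case. With $\Delta=2u(x_1)$, it is at most a constant times (1), for every admissible $(\eta,\tau)$ and every $T$.

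Part (a) is the improvement, and it also describes the training loss. Let $0<v_0\le\Delta/2$, and suppose $\mu_F>0$ on $[v_0,\Delta]$. Take $\mu(v)=\mu_F(v)$ for $v\ge v_0$ and $\mu(v)=\mu_F(2v_0-v)$ for $v<v_0$. This target can only be met below $v_0$. So, with probability at least $0.9$, the gap falls below $v_0$ within time

$$C\,L\int_{v_0}^\Delta\frac{c(\mu_F(v))}{\mu_F(v)}\,dv.$$

### 3.3 Runtime Benefits over Worst-Case Tuning

**Corollary 1 (Few Near-Critical Values).** *Suppose $\Lambda_F(\gamma)\le B\gamma^\alpha$ for all $\gamma>0$. If $0\le\alpha<1$, then*

$$\mathcal T_c(\mu_F\vee\epsilon)\le\frac{B\epsilon^\alpha}{1-\alpha}\cdot\frac{L\,c(\epsilon)}\epsilon.$$

*If $\alpha=1$, then*

$$\mathcal T_{c_*}(\mu_F\vee\epsilon)\le LB\Big[\frac{2Y\sigma^2}{m\epsilon}+(Y+D)\Big(1+\log_+\frac\Delta{B\epsilon}\Big)\Big].$$

*Suppose $\{u\le2\Delta\}$ is compact. Then the hypothesis holds, for some $B$ depending on $F$, with $\alpha=1$ if $F$ is $C^2$ with nondegenerate critical points, and with some $\alpha>1/2$ if $F$ is real-analytic.*

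For large $T$, the error thus decays like $(mT)^{-1/(2-\alpha)}$, whereas (1) and (2) give $(mT)^{-1/2}$. The method is not told $\alpha$ or $B$.

It matters that the price $c$ sits inside the integral. Take $L=\Delta=\sigma=Y=m=1$ and $D=0$. Suppose $\mu_F\vee\epsilon$ is of order $\min\{\sqrt\epsilon,\ \epsilon+\operatorname{dist}(v,Z)\}$, where $Z$ is a fixed finite set of plateau levels.

- Bound (2) is of order $\epsilon^{-2}$.
- Counting steps along the profile, but paying $c(\epsilon)$ for each, gives order $\epsilon^{-3/2}$.
- Theorem 1 gives order $\epsilon^{-1}$.

### 3.4 A Matching Lower Bound

For the lower bound we allow every randomized algorithm of the following kind. Each worker computes one stochastic gradient at a time. Its actions at time $t$ may depend on a shared seed, on its own finished results, and on all results that other workers finished by time $t-D$. At time $T$ the algorithm lists $M$ candidate points, using all results finished by then. The number $M$ is arbitrary but does not depend on the dimension, so the list can contain all local and averaged iterates.

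**Theorem 2 (Optimality of the Integral).** *There is a universal $\kappa>0$ with the following property. Let $\mu_0:[0,\Delta]\to[0,\infty)$ be nondecreasing and $\kappa L$-Lipschitz with $\mu_0(0)=0$, and let $0<\epsilon\le\kappa L\Delta$. For every algorithm and every $T\le\mathcal T_{c_*}(\mu_0\vee\epsilon)/C$, there is an instance satisfying Assumptions 1–3 with $u(x_1)\le\Delta/2$ and $\mu_F\ge\mu_0$, on which, with probability at least $0.99$, every listed point has $\|\nabla F\|^2\ge\epsilon$.*

The proof is in Appendix D. The integrand of (3) is a nonincreasing function of the slope. Hence $\mathcal T_{c_*}(\mu_F\vee\epsilon)$ depends on $F$ only through $\Lambda_F$, and it increases with $\Lambda_F$. Theorems 1 and 2 therefore show that the minimax time over the class

$$\big\{F:\ \Lambda_F(\gamma)\le|\{\mu_0\le\gamma\}|\ \text{ for all }\gamma\big\}$$

is $\Theta(\mathcal T_{c_*}(\mu_0\vee\epsilon))$. One algorithm attains it for all these classes at once.

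## 4 TicketComm: The Proposed Adaptive Strategy

Training is divided into rounds. Each round has a *level* $i$, and raising the level by one doubles the time budget.

### 4.1 Choosing the Parameters of a Round

A *trial* of level $i\ge0$ starts from the current model $x$. It returns a direction whose effective sample size is $n_i$.

**Averaging Variant.** Put $\bar\tau=\max\{1,\lceil D/Y\rceil\}$. Use period $\tau=1$ if $2^i\bar\tau\le m$, and $\tau=\bar\tau$ otherwise. Run PASGD for $K=2^i\tau$ steps with $\eta=1/(8LK)$. If $x'$ is the final averaged model, the direction is $8L(x-x')$. Set

$$n_i=\max\big\{m2^i,\ \bar\tau\min\{m2^i,4^i\}\big\}.$$

**Accumulating Variant.** Worker 1 holds the model. If $2^iY<D$, it averages $n_i=2^i$ stochastic gradients at $x$ without communicating. Otherwise it broadcasts $x$, every worker computes $2^i$ gradients, and worker 1 averages all $n_i=m2^i$ of them.

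A round runs five independent trials from the same $x$; in the accumulating variant they share their messages. It selects the direction $\hat g$ that is the center of the smallest ball containing three of the five directions, and it moves to $x-\hat g/(8L)$. This selection rule is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

Define the thresholds

$$\gamma_i=\frac{10^6\sigma^2}{n_i},\qquad b(h)=\min\{i\ge0:\gamma_i\le h\}.$$

Thus $b(h)$ is the cheapest level that can resolve a squared gradient norm of $h$.

**Remark 1 (Plain PASGD).** If $\mathbb E\|g(x)-\nabla F(x)\|^4\le\sigma^4$, one trial per round suffices. The averaging variant is then exactly PASGD with an adaptive learning rate and period, and Theorem 1 holds for it unchanged.

### 4.2 Choosing the Level of Each Round

The strategy keeps a multiset of *tickets*, each marked with a level. It starts with one ticket of level $b(L\Delta)+1$. Round $r$ proceeds as follows.

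1. Remove a ticket of the highest level present, and call that level $i_r$.
2. Run a round of level $i_r$, and set $x_{r+1}=x_r-\hat g_r/(8L)$.
3. Compute $H_r=\max\{\|\hat g_r\|^2,\gamma_{i_r}\}$ and $b_r=b(H_r)$.
4. For $j=0,\dots,b_r$, add $(j+1)^2$ tickets of level $b_r+1-j$.

Step 4 forces the method to work through every intermediate level before it returns to cheap steps. The added tickets are affordable because their number grows polynomially in $j$ while their cost falls geometrically.

### 4.3 Guarantee against Repeated Work

Put

$$h_r=\max\{\|\nabla F(x_r)\|^2,\gamma_{i_r}\},\qquad z_r=u(x_r)+\frac{\gamma_{i_r}}{16L},\qquad I_r=\Big(z_r-\frac{h_r}{256L},\ z_r\Big].$$

Potentials like $z_r$, which add an accuracy parameter to the loss, come from the analysis of stochastic trust-region methods (Blanchet et al., 2019). We charge the cost of round $r$ to the loss values in $I_r$.

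**Proposition 1 (Each Loss Value Is Charged at Most Twice).** *For every $v\in\mathbb R$, $\ \mathbb E\,\#\{r:v\in I_r\}\le2$. Moreover, with probability at least $0.97$, $z_r\le\Delta$ for all $r$.*

The proof is part of Appendix B. The statement does not involve a target curve, which is why one run serves all targets.

## 5 Concluding Remarks

The wall-clock time of distributed SGD is governed by an integral over loss values, and a simple feedback rule attains this integral without knowing the landscape.

The results have limits. The constants are large, and we report no experiments. The method needs $L$, $\sigma$ and $\Delta$. Optimality is proved for the price $c_*$ and for the classes defined by $\Lambda_F$. We do not prove a lower bound for each individual non-monotone profile, and we do not claim that $c_{\rm P}$ is the best price for periodic averaging.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
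- Blanchet, J., Cartis, C., Menickelly, M., and Scheinberg, K. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 2019.
- Bolte, J., Daniilidis, A., Ley, O., and Mazet, L. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS*, 2010.
- Burkholder, D. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.
- Byrd, R., Chin, G., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Fatkhullin, I., Etesami, J., He, N., and Kiyavash, N. Sharp analysis of stochastic optimization under global Kurdyka-Łojasiewicz inequality. arXiv:2210.01748, 2022.
- Fradin, A., Richtárik, P., and Tyurin, A. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.
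- Haddadpour, F., Kamani, M., Mahdavi, M., and Cadambe, V. Local SGD with periodic averaging: tighter analysis and adaptive synchronization. arXiv:1910.13598, 2019.
- Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Jin, B., Scheinberg, K., and Xie, M. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. arXiv:2303.06838, 2023.
- Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, 1963.
- Masiha, S., Kiyavash, N., and Thiran, P. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- *A stochastic gradient method with self-piloted sample sizes.* arXiv:2612.28818, 2026.
- Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
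- Wang, J. and Joshi, G. Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD. *SysML*, 2019. arXiv:1810.08313.
- Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583, 2021.
- Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- Yue, P., Fang, C., and Lin, Z. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

## A Assumptions for the Analysis

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz and $F_{\inf}>-\infty$. It follows that $\|\nabla F(x)\|^2\le2Lu(x)$.

**Assumption 2 (Unbiased gradients).** Each stochastic gradient uses a fresh independent sample, and $\mathbb E\,g(x)=\nabla F(x)$.

**Assumption 3 (Bounded variance).** For some $\sigma>0$ and all $x$, $\ \mathbb E\|g(x)-\nabla F(x)\|^2\le\sigma^2$.

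Wang and Joshi also allow a variance term $\beta\|\nabla F(x)\|^2$. Their bound (1) does not involve $\beta$ and cannot hold for all $\beta$. Indeed, take $F=Lx^2/2$, $g=Lx(1\pm\sqrt\beta)$, $\sigma=0$, $m=\tau=1$ and $\eta=1/L$; then $|x_k|$ increases when $\beta>1$. We take $\beta=0$, as in the work leading to (2).

## B Proof of Theorem 1: Error-runtime Convergence of TicketComm

### B.1 Notations

Let $\mathcal F_r$ be the history before round $r$, and let $\mathbb E_r$ be the corresponding conditional expectation. Put $G_r=\|\nabla F(x_r)\|$ and $\delta=10^{-3}$. The quantities $x_r,i_r,h_r,z_r,I_r$ are $\mathcal F_r$-measurable. For a random vector $Z$, write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$.

### B.2 One Round

**Lemma 1.** *For each variant there is $t_0>0$ such that the following hold.*

*(i) A round of level $i$ lasts at most $2^it_0$. Also $\gamma_{i+1}\le\gamma_i/2$, and $2^{b(h)}t_0\le Cc(h)$ for all $h>0$.*

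*(ii) We can write $\hat g=g^\circ+e$, where $g^\circ$ is determined by $x$ and $i$, and*

$$\|g^\circ-\nabla F(x)\|\le\tfrac17\|\nabla F(x)\|,\qquad\mathbb E\|e\|^4\le\delta^2\gamma_i^2.$$

*Proof.* (i) In both variants $n_{i+1}\ge2n_i$. The duration bound holds with $t_0=10(Y+D)$ for averaging and $t_0=7Y$ for accumulating. The last claim is clear if $b=b(h)=0$. Otherwise $n_{b-1}<\nu:=10^6\sigma^2/h$.

For accumulating, this gives $2^{b-1}Y\le\min\{D,Y\nu\}$ or $2^{b-1}Y\le Y\nu/m$. For averaging, it gives both $2^{b-1}\le\nu/m$ and $2^{b-1}\le\nu/(m\bar\tau)+\sqrt{\nu/\bar\tau}$. Since $D\le\bar\tau Y$,

$$2^{b-1}(Y+D)\le2Y\nu/m+\min\{D\nu/m,\sqrt{YD\nu}\}.$$

(ii) We first show that the direction $Z$ of one trial satisfies

$$\|Z-g^\circ\|_{L^p}\le5\sigma/\sqrt{n_i}\tag{4}$$

for $p=2$, and also for $p=4$ under the hypothesis of Remark 1.

A sum of $k$ martingale differences, each of $L^p$ norm at most $\sigma$, has $L^p$ norm at most $3\sigma\sqrt k$. For $p=2$ this follows from orthogonality. For $p=4$ it follows from Minkowski's inequality and the Hilbert-space inequality $\|\sum\zeta_l\|_{L^4}\le3\|(\sum\|\zeta_l\|^2)^{1/2}\|_{L^4}$ of Burkholder (1988). This proves (4) for accumulating, with $g^\circ=\nabla F(x)$.

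For averaging, let $y_0=x,y_1,\dots,y_K$ be exact gradient descent with step $\eta$, and set

$$g^\circ=8L(x-y_K)=\frac1K\sum_{k<K}\nabla F(y_k).$$

Since $\eta LK=1/8$, the number $q=\max_k\|\nabla F(y_k)-\nabla F(x)\|$ satisfies $q\le(\|\nabla F(x)\|+q)/8$. Hence $q\le\|\nabla F(x)\|/7$.

Let $d_*$ be the largest $L^p$ distance between two workers' models at a gradient evaluation. At most $\tau-1$ steps have passed since the models agreed, so

$$d_*\le d_*/8+3\eta\sigma\sqrt{2(\tau-1)}.$$

This gives $d_*\le5\eta\sigma\sqrt{\tau-1}$. Let $f_*=\max_k\|\bar x_k-y_k\|_{L^p}$, where $\bar x_k$ is the mean of the local models. Summing the two recursions gives

$$f_*\le(f_*+d_*)/8+3\eta\sigma\sqrt{K/m}.$$

Therefore

$$\|Z-g^\circ\|_{L^p}\le\frac{f_*}{\eta K}\le\sigma\Big(\frac{\sqrt{\tau-1}}K+\frac4{\sqrt{mK}}\Big).$$

Our choice of $\tau$ ensures $n_i\le mK$ and $n_i(\tau-1)\le K^2$, which proves (4). With $p=4$, (4) already gives the lemma for a single trial.

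With five trials, put $s=25\sigma^2/n_i$. Suppose three directions lie within distance $t$ of $g^\circ$. Then the selected ball has radius at most $2t$ and contains one of them, so $\|e\|\le3t$. By Chebyshev's inequality and independence,

$$\mathbb P(\|e\|^2>9\lambda s)\le10\lambda^{-3}.$$

Hence $\mathbb E\|e\|^4\le81s^2\big(4+\int_2^\infty20\lambda^{-2}d\lambda\big)\le(34s)^2\le\delta^2\gamma_i^2$. ∎

We have $b_r\le i_r$ because $H_r\ge\gamma_{i_r}$. Round $r$ adds a ticket of level $b_r+1$, so $b_r+1\le i_{r+1}\le i_r+1$. Consequently

$$2\gamma_{i_{r+1}}\le\gamma_{i_{r+1}-1}\le H_r.\tag{5}$$

**Lemma 2.** *On every sample path,*

$$z_{r+1}\le z_r-\frac{h_r}{256L}-\frac{H_r-13\|e_r\|^2}{64L}.$$

*Proof.* Lemma 1 gives $\|g^\circ\|\ge6G_r/7$. Thus

$$\|\hat g_r-\nabla F(x_r)\|\le\|g^\circ\|/6+\|e_r\|\le\|\hat g_r\|/6+7\|e_r\|/6.$$

By Young's inequality,

$$\langle\nabla F(x_r),\hat g_r\rangle\ge\tfrac7{12}\|\hat g_r\|^2-\tfrac{49}{36}\|e_r\|^2.$$

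Smoothness now yields

$$16L\,[F(x_{r+1})-F(x_r)]\le-2\langle\nabla F(x_r),\hat g_r\rangle+\tfrac18\|\hat g_r\|^2\le-\|\hat g_r\|^2+3\|e_r\|^2.$$

Using (5) and $\|\hat g_r\|^2+\gamma_{i_r}\ge H_r$, we get

$$16L(z_{r+1}-z_r)\le-H_r/2+3\|e_r\|^2.$$

Finally, $\|\hat g_r\|^2\ge\|g^\circ\|^2/2-\|e_r\|^2\ge G_r^2/4-\|e_r\|^2$, so $H_r\ge h_r/4-\|e_r\|^2$. Apply this to half of the term $H_r/2$. ∎

### B.3 The Queue Controls the Noise

**Lemma 3.** *Fix $r$, and for $l\ge r$ put $S_l=\gamma_{i_r}+\sum_{r\le k<l}H_k$. On every sample path,*

$$\sum_{l\ge r}(\gamma_{i_l}/S_l)^2\le7.$$

*Proof.* The term $l=r$ equals $1$. Fix a level $i$ that is used after round $r$, in rounds $l_1<l_2<\cdots$, and put $A_i=S_{l_1}/\gamma_i$.

If $i\ge b_r$, then $S_{l_1}\ge H_r\ge\gamma_{b_r}$, so $A_i\ge2^{i-b_r}$.

If $i<b_r$, then round $r$ adds $(b_r-i+1)^2$ tickets of level $i+1$. All of them are used before round $l_1$. By (5), a round $l$ of level $i+1$ has $H_{l-1}\ge\gamma_i$. Hence $A_i\ge(b_r-i+1)^2$.

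By (5) again, $S_{l_{k+1}}\ge S_{l_k}+\gamma_i$. So level $i$ contributes at most $\sum_{k\ge0}(A_i+k)^{-2}\le2/A_i$. The total is at most

$$1+2\sum_{j\ge0}2^{-j}+2\sum_{j\ge2}j^{-2}<7.\qquad∎$$

**Proof of Proposition 1.** We normalize the noise as in the Hájek–Rényi inequality. Fix $r$, and put

$$X_l=\|e_l\|^2-\mathbb E_l\|e_l\|^2,\qquad W_k=\sum_{l=r}^kX_l/S_l.$$

Since $S_l$ is $\mathcal F_l$-measurable, $W$ is a martingale. Lemmas 1 and 3 give $\mathbb E_rW_k^2\le7\delta^2$. By Doob's inequality, the event $\mathcal E_r=\{\sup_k|W_k|\le1/60\}$ satisfies

$$\mathbb P(\mathcal E_r\mid\mathcal F_r)\ge1-7\cdot60^2\delta^2>0.97.$$

The sequence $S_l$ is nondecreasing, and $S_k\le2\sum_{l=r}^kH_l$. On $\mathcal E_r$, summation by parts gives $\sum_{l=r}^kX_l\le2S_k/60$. Also $\mathbb E_l\|e_l\|^2\le\delta\gamma_{i_l}\le\delta H_l$. So on $\mathcal E_r$, for every $k\ge r$,

$$\sum_{l=r}^k\|e_l\|^2\le\Big(\delta+\frac1{15}\Big)\sum_{l=r}^kH_l\le\frac1{13}\sum_{l=r}^kH_l.$$

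Summing Lemma 2 gives $z_{k+1}\le z_r-h_r/(256L)$ for all $k\ge r$. Thus on $\mathcal E_r$, no later interval meets $I_r$.

Let $N(v)=\#\{r:v\in I_r\}$. The event that $r$ is the $k$-th index with $v\in I_r$ belongs to $\mathcal F_r$. Hence $\mathbb P(N(v)\ge k+1)\le0.03\,\mathbb P(N(v)\ge k)$ for $k\ge1$, and $\mathbb EN(v)\le2$.

Finally, $\gamma_{i_1}\le L\Delta/2$, so $z_1\le\Delta$. On $\mathcal E:=\mathcal E_1$ we have $z_r\le z_1\le\Delta$ for all $r$. ∎

### B.4 The Queue Is Affordable

**Lemma 4.** *Let $\omega_1\ge\omega_2\ge\cdots\ge0$, where $\omega_1$ is a constant and $\omega_r$ is $\mathcal F_r$-measurable. Then*

$$\mathbb E\sum_r\omega_r2^{i_r}t_0\le C\omega_1c(L\Delta)+C\,\mathbb E\sum_r\omega_rc(h_r).$$

*Proof.* Give a ticket of level $i$ the value $2^i$. The tickets added in round $r$ have total value at most

$$2^{b_r+1}\sum_{j\ge0}(j+1)^22^{-j}=24\cdot2^{b_r}.$$

A ticket is used after it is added, and the weights do not increase. So for every $R$,

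$$\sum_{r\le R}\omega_r2^{i_r}\le\omega_12^{i_1}+24\sum_{r\le R}\omega_r2^{b_r}.\tag{6}$$

If $H_r\ge h_r/4$, then $b_r\le b(h_r)+2$. Otherwise $G_r^2>4\gamma_{i_r}$ and $\|\hat g_r\|<G_r/2$. This forces $\|e_r\|>5G_r/14$, so $\|e_r\|^2>\gamma_{i_r}/2$, an event of conditional probability at most $4\delta^2$. Since $b_r\le i_r$ always,

$$\mathbb E_r2^{b_r}\le4\cdot2^{b(h_r)}+4\delta^22^{i_r}.$$

Take expectations in (6). They are finite because $i_r\le i_1+r$. Since $96\delta^2\le1/2$, the terms $2^{i_r}$ on the right can be absorbed on the left. Apply Lemma 1(i) and let $R\to\infty$. ∎

### B.5 Proof of Part (a)

Put $w(v)=c(\mu(v))/\mu(v)$. Let $\rho$ be the first $r$ such that either $z_r>\Delta$, or $z_r\le\Delta$ and $G_r^2<\mu(u(x_r))$. If $\rho=1$, then $T_\mu=0$, so assume $\rho>1$.

Let $r<\rho$. Assumption 1 gives $z_r\ge h_r/(16L)$, so $I_r\subset(0,\Delta]$. Every $v\in I_r$ satisfies $|v-u(x_r)|\le h_r/(16L)$. Hence

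$$\mu(v)\le\mu(u(x_r))+h_r/8\le G_r^2+h_r/8\le2h_r.$$

The monotonicity properties of $c$ give $w(v)\ge c(2h_r)/(2h_r)\ge c(h_r)/(4h_r)$. Integrating over $I_r$,

$$c(h_r)\le1024\,L\int_{I_r}w(v)\,dv.$$

By Tonelli's theorem and Proposition 1,

$$\mathbb E\sum_{r<\rho}c(h_r)\le1024\,L\int_0^\Delta w(v)\,\mathbb EN(v)\,dv\le2048\,\mathcal T_c(\mu).$$

Since $\rho>1$, we have $\mu(u(x_1))\le G_1^2\le L\Delta$. So $\mu\le3L\Delta$ everywhere, and $c(L\Delta)\le9\,\mathcal T_c(\mu)$.

Lemma 4 with $\omega_r=\mathbf 1\{r<\rho\}$ now gives $\mathbb E\sum_{r<\rho}2^{i_r}t_0\le C\,\mathcal T_c(\mu)$. In particular, $\rho$ is finite almost surely. On $\mathcal E$ the model $x_\rho$ meets the target, so this sum bounds $T_\mu$. The statement with probability $0.9$ follows from Markov's inequality. ∎

### B.6 Proof of Part (b)

We have $H_r\ge\gamma_{i_r}\ge13\,\mathbb E_r\|e_r\|^2$ and $z_r\ge0$. So Lemma 2 gives $\mathbb E\sum_rh_r\le256L\Delta$.

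Put $M_r=\min_{l\le r}G_l^2$ and $\omega_r=M_r\mathbf 1\{M_r\ge\epsilon\}$. Then $\omega_rc(h_r)\le h_rc(\epsilon)$. Since $G_1^2\le L\Delta$, also $\omega_1c(L\Delta)\le L\Delta c(\epsilon)$. By Lemma 4,

$$\mathbb E\sum_r\omega_r2^{i_r}t_0\le CL\Delta c(\epsilon).$$

Let $X$ be the minimum of $G_r^2$ over the rounds that start by time $T$. These rounds last at least $T$ in total. If $X\ge\epsilon$, each of them has $\omega_r\ge X$. Therefore $T\,\mathbb E[X\mathbf 1\{X\ge\epsilon\}]\le CL\Delta c(\epsilon)$. ∎

## C Comparison with (1) and Proof of Corollary 1

**Comparison with (1).** Take $\Delta=2u(x_1)$, and let $\epsilon$ be the value of (1). Put $k=1/(\eta L)$ and $n=\sigma^2/\epsilon$. The learning-rate condition is equivalent to $k\ge\tau$. Each term of (1) is at most $\epsilon$, so

$$L\Delta\,k(Y+D/\tau)\le\epsilon T,\qquad n\le mk,\qquad n(\tau-1)\le k^2.$$

The quantity $k(Y+D/\tau)$ is at least $Y+D$ and at least $Yn/m$. If $\tau=1$, it is at least $Dn/m$. If $\tau\ge2$, it is at least $2k\sqrt{YD/\tau}\ge\sqrt{YDn}$. Hence $L\Delta c_{\rm P}(\epsilon)\le3\epsilon T$. Since $c_*\le c_{\rm P}$, the bound in Theorem 1(b) is at most $C\epsilon$ for both variants.

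**Proof of Corollary 1.** For $p>0$, Tonelli's theorem gives

$$\int_0^\Delta(\mu_F\vee\epsilon)^{-p}\,dv=\int_\epsilon^\infty p\,\gamma^{-p-1}\Lambda_F(\gamma)\,d\gamma.$$

For $\alpha<1$, use $p=1$ and $c(\mu_F\vee\epsilon)\le c(\epsilon)$. For $\alpha=1$, use $c_*(\gamma)\le Y+D+Y\sigma^2/(m\gamma)$ and $\Lambda_F(\gamma)\le\min\{B\gamma,\Delta\}$, with $p=1$ and $p=2$.

Near a nondegenerate critical point $x^*$, we have $|F(x)-F(x^*)|\le B'\|\nabla F(x)\|^{2\alpha}$ with $\alpha=1$. For real-analytic $F$, the gradient inequality of Łojasiewicz (1963) gives the same bound near each critical point, with some $\alpha\in(1/2,1]$. By compactness there are a finite set $Z$ and constants $B'',\alpha$ such that

$$\operatorname{dist}(u(x),Z)\le B''\|\nabla F(x)\|^{2\alpha}\qquad\text{on }\{u\le2\Delta\}.$$

Suppose $\mu_F(v)\le\gamma\le L\Delta$. Then some $x$ has $\|\nabla F(x)\|^2\le2\gamma$ and $|u(x)-v|\le\gamma/L$. So $v$ lies within $B''(2\gamma)^\alpha+\gamma/L$ of $Z$, which gives $\Lambda_F(\gamma)\le B\gamma^\alpha$. For $\gamma>L\Delta$, use $\Lambda_F\le\Delta$. ∎

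## D Proof of Theorem 2: Optimality of the Integral

We use a chain whose links must be discovered in order (Carmon et al., 2020), with the noise placed on the next link (Arjevani et al., 2023). The links shrink along the chain, as in the PL lower bound of Yue et al. (2023). Here each link is a hidden sign vector, and one stochastic gradient reveals a fixed fraction of its entries. By translation, we may take the starting point to be $0$.

### D.1 The Objective

Fix the following objects.

- A smooth nonincreasing $\psi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$.
- A smooth $\varphi$ with $0\le\varphi'\le1$, equal to $t$ on $[0,2]$ and constant on $[3,\infty)$.
- The map $P(y)=\varphi(\|y\|)y/\|y\|$ on $\mathbb R^q$, where $q$ is even.

Then $\|P(y)\|\le\min\{\|y\|,3\}$, the Jacobian of $P$ has norm at most $1$, and its second derivative is bounded independently of $q$.

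Let $a_1\ge\cdots\ge a_J>0$ and $v_1,\dots,v_J\in\{\pm q^{-1/2}\}^q$. For $x=(x^1,\dots,x^J)\in(\mathbb R^q)^J$, put $y_j=x^j/a_j$, $\Psi_j=\psi(\|y_j-v_j\|)$ and $\Psi_0=1$. Define

$$\Phi(x)=\sum_{j=1}^Ja_j^2\Big[\frac{\|y_j\|^2}2+\frac72-\Psi_{j-1}\big(\langle v_j,P(y_j)\rangle+3\big)\Big].\tag{7}$$

The Hessian of $\Phi$ is block tridiagonal. Its blocks are bounded by universal constants because $a_j\le a_{j-1}$. So $\Phi$ is $C_0$-smooth for a universal $C_0$.

Given $\lambda_1\ge\cdots\ge\lambda_J>0$, set $\ell=L/C_0$, $a_j=4\sqrt{\lambda_j}/\ell$ and $F=\ell\Phi$. Then $F$ is $L$-smooth. Let $k(x)$ be the first $j$ with $\|y_j-v_j\|>1/4$, or $J+1$ if there is none. Put $\lambda_{J+1}=0$ and $A=96C_0$.

**Lemma 5.** *We have $F_{\inf}=0$ and $F(0)\le\frac AL\sum_j\lambda_j$. For every $x$, with $k=k(x)$,*

$$\|\nabla F(x)\|^2\ge\lambda_k,\qquad F(x)\le\frac AL\Big(\|\nabla F(x)\|^2+\sum_{j\ge k}\lambda_j\Big).$$

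*Proof.* The $j$-th bracket in (7) lies between $(\|y_j\|-1)^2/2$ and $\|y_j\|^2/2+7/2$. All brackets vanish when $y_j=v_j$ for every $j$. This gives the first two claims.

Write $\nabla_j$ for the gradient in block $j$. Term $j+1$ contributes to $\nabla_j\Phi$ a nonnegative multiple of $y_j-v_j$, and this contribution vanishes if $\|y_j\|>2$. Two estimates follow.

- If $\Psi_{j-1}=1$ and $\|y_j\|\le2$, then $\|\nabla_j\Phi\|\ge a_j\|y_j-v_j\|$.
- If $\|y_j\|>2$, then $\|\nabla_j\Phi\|\ge a_j(\|y_j\|-1)\ge a_j\|y_j\|/2$.

If $k\le J$, then $\Psi_{k-1}=1$, so $\|\nabla_k\Phi\|\ge a_k/4$. This is the gradient bound.

For $j<k$, term $j$ equals $a_j^2\|y_j-v_j\|^2/2\le\|\nabla_j\Phi\|^2/2$. For $j\ge k$, it is at most $6a_j^2+2\|\nabla_j\Phi\|^2$. Sum over $j$ and rescale. ∎

### D.2 The Stochastic Gradient

Let $j^*(x)=1+\max\{j\ge0:\Psi_j>0\}$. If $j^*=J+1$, return $\nabla F(x)$.

Otherwise put $j=j^*$, and draw a uniformly random set of $\lceil p_jq\rceil$ coordinates, with $p_j$ chosen below. Let $\hat v_j$ equal $qv_j/\lceil p_jq\rceil$ on this set and $0$ elsewhere. At $x$, the functions $\Psi_j,\Psi_{j+1},\dots$ vanish together with their gradients. So $v_j$ enters $\nabla F(x)$ only through the inner product in term $j$. This dependence is affine, with operator norm at most $\sqrt{C_1\lambda_j}$ for a universal $C_1$. Return the same expression with $\hat v_j$ in place of $v_j$.

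This estimate is unbiased, and its variance is at most $C_1\lambda_j(1/p_j-1)$. The choice $p_j=\min\{1,C_1\lambda_j/\sigma^2\}$ therefore satisfies Assumption 3. We take $q$ large enough that $\lceil p_jq\rceil\le2p_jq$ for every $j$.

### D.3 Each Link Takes Time

Put

$$\theta_j=\max\Big\{Y,\ \frac Y{4mp_j},\ \min\Big\{D,\frac Y{4p_j}\Big\}\Big\},\qquad s_j=\theta_1+\cdots+\theta_j.$$

Then $\theta_j\ge c_*(\lambda_j)/C$. With $s_0=0$, call $[s_{j-1},s_j)$ *window $j$*.

**Lemma 6.** *Let $T\le s_{J-1}$. For large enough $q$ there are $v_1,\dots,v_J$ such that, with probability at least $0.99$, every listed point has $k(x)\le J$.*

*Proof.* Draw the $v_j$ independently and uniformly. Draw all coordinate sets in advance, indexed by link, window, worker, and the order in which that worker starts its queries within the window.

Consider an auxiliary run in which a query started in window $j$ is answered as if $\Psi_i\equiv0$ for all $i\ge j$. Such an answer depends on the hidden vectors only through $v_1,\dots,v_{j-1}$ and the sampled coordinates of $v_j$.

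Fix $j$ and a worker. Define a set $\mathcal S$ of coordinates according to the term that attains $\theta_j$.

1. Suppose $\theta_j=Y$. No query started in window $j$ finishes before $s_j$. Take $\mathcal S=\emptyset$.
2. Suppose $\theta_j=Y/(4mp_j)$. Take the union of the link-$j$ sets of the first $\lfloor\theta_j/Y\rfloor$ queries of every worker in window $j$.
3. Otherwise $\theta_j\le D$, so no result from window $j$ reaches another worker before $s_j$. Take the same union for the fixed worker alone.

In each case $|\mathcal S|\le q/2$, and $\mathcal S$ depends only on the sets drawn in advance. Everything the worker does before $s_j$ is determined by the seed, the coordinate sets, $v_1,\dots,v_{j-1}$, and the entries of $v_j$ in $\mathcal S$.

Condition on these data. At least $q/2$ entries of $v_j$ remain independent and uniform. For a fixed query, each of them contributes at least $1/q$ to $\|y_j-v_j\|^2$ with probability at least $1/2$. Hoeffding's inequality gives

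$$\mathbb P\big(\|y_j-v_j\|<1/3\big)\le\exp\big(-4(\tfrac14-\tfrac19)^2q\big)\le e^{-q/16}.$$

The list at time $T$ is independent of $v_J$, so the same bound holds for each listed point with $j=J$.

Each worker starts at most $s_J/Y+1$ queries before $s_J$. For large $q$, a union bound shows that both of the following hold with probability at least $0.99$:

- for every $j$, all queries started before $s_j$ have $\|y_j-v_j\|\ge1/3$;
- all listed points have $\|y_J-v_J\|\ge1/3$.

On this event, induction over the starting times shows that the auxiliary answers equal the true answers. So the two runs coincide. Averaging over the hidden vectors gives a fixed choice with the required property. ∎

### D.4 Fitting the Chain to the Profile

Set $\kappa=1/(8A)$, $\mu=\mu_0\vee\epsilon$ and $u_i=2^{-i}\Delta$. Let $I$ be the largest index with $\kappa Lu_I\ge\epsilon$. Then $\mu(u_i)\le\kappa Lu_i$ for $i\le I$.

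For $i=0,\dots,I$ in order, add a group of

$$N_i=\Big\lfloor\frac{Lu_i}{4A\mu(u_i)}\Big\rfloor\ge\frac{Lu_i}{8A\mu(u_i)}$$

links with $\lambda_j=\mu(u_i)$. End with two links with $\lambda_j=\epsilon$. The sequence $\lambda_j$ is nonincreasing. Summing from the start of group $i$ to the end of the chain,

$$\frac AL\sum\lambda_j\le\frac{2u_i-u_I}4+\frac{2A\epsilon}L\le\frac{u_i}2.\tag{8}$$

In particular, $F(0)\le\Delta/2$.

**The profile is at least $\mu_0$.** Suppose $k(x)$ lies in group $i$. If $F(x)\le u_i$, then

$$\|\nabla F(x)\|^2\ge\mu(u_i)\ge\mu_0(F(x)).$$

If $F(x)>u_i$, then Lemma 5 and (8) give $\|\nabla F(x)\|^2\ge LF(x)/(2A)$.

Suppose instead that $k(x)\ge J-1$. Then $\sum_{j\ge k}\lambda_j\le2\|\nabla F(x)\|^2$, so $\|\nabla F(x)\|^2\ge LF(x)/(3A)$.

Since $\mu_0(v)\le\kappa Lv$, in all cases $\|\nabla F(x)\|^2\ge\mu_0(\min\{F(x),\Delta\})$. The Lipschitz property of $\mu_0$ now gives $\mu_F\ge\mu_0$.

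**The total time matches the integral.** The function $w=c_*(\mu)/\mu$ is nonincreasing, and $Lu_I<2\epsilon/\kappa$. Therefore

$$\mathcal T_{c_*}(\mu)\le L\sum_{i=1}^Iu_iw(u_i)+\frac{Lu_Ic_*(\epsilon)}\epsilon\le8A\sum_{i=0}^IN_i\,c_*(\mu(u_i))+\frac2\kappa c_*(\epsilon)\le C\,s_{J-1}.$$

So the hypothesis of Theorem 2 gives $T\le s_{J-1}$. By Lemmas 5 and 6, with probability at least $0.99$ every listed point satisfies $\|\nabla F\|^2\ge\lambda_J=\epsilon$. ∎
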